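# Phase Transitions in Sparse Bayesian Item Response Theory with Correlated Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian methods for multidimensional item response theory (MIRT) fit independent factors and read the zeros of the loading matrix as a discovery. The traits behind real tests are usually correlated. We determine what the spike-and-slab LASSO Indian buffet posterior discovers when $S$ subtests measure $S$ correlated traits. With $J$ items and $N$ respondents, the answer changes on the scale $N\asymp J\log J$. On that scale the posterior and its mode concentrate on the solutions of an explicit finite-dimensional problem. Small samples recover the subtests and ignore the correlations. Large samples, for almost every correlation matrix, produce a triangular hierarchy ordered by subtest length, in which the longest subtest becomes a general factor. In between, on open sets of parameters, the posterior reports a bifactor structure, a bifactor structure with one specific factor missing, or more than $S^2/9$ factors. We also prove that the mode converges to the hierarchy for tests of fixed length.

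*Keywords:* Bifactor model; Categorical factor analysis; Cholesky factor; Indian buffet process; Spike-and-Slab LASSO

## 1 Introduction

In exploratory MIRT, the zero pattern of the estimated loading matrix is the scientific result. A dense column is read as a general ability, and a triangular block as evidence that one skill requires another.

Li, Gibbons and Ročková [1] estimate this pattern from a binary matrix $Y\in\{0,1\}^{N\times J}$ under the model
$$Y_{ij}\mid\theta_i\sim\text{Bernoulli}\big(\Phi(B_j'\theta_i+d_j)\big),\qquad \theta_i\sim N(0,I_K).\tag{1}$$
Following [2], they give $B$ a spike-and-slab LASSO (SSL) prior with Indian buffet process (IBP) inclusion probabilities. In school examinations they find that mathematics items load on the English factor, while the converse loadings are negligible. In a quality-of-life survey they find a bifactor structure in which one subdomain has no specific factor.

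The factors in (1) are independent. This does not restrict the likelihood, because $B$ can absorb any correlation. It matters to the prior, because absorbing a correlation destroys zeros. We therefore ask what the method reports when each subtest measures one trait and the traits are merely correlated.

The closest earlier work is that of Hirose and Yamamoto [3] on penalized linear factor analysis. They argue heuristically that an orthogonal fit selects a square root of the factor correlation matrix with least penalty. They solve a two-factor example and observe that the first estimated column tends to be dense. Ma and Liu [4] show that the SSL-IBP prior can overwhelm the likelihood in the magnitude of the loadings. Ohn and Kim [5] obtain consistency for the number of factors under a prior that penalizes new columns much more heavily. Sparsest triangular factors appear in graphical modelling [6], and the dimensions of sparse factor models are studied in [7]. To our knowledge, no earlier result identifies the limit of a sparse posterior under correlated traits.

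We find this limit for every correlation matrix. In general it is not a square root of that matrix, and the description in [3] applies only to the last of finitely many phases. The reason is that a wrong trait correlation costs a bounded amount of expected log-likelihood per respondent, however long the test is. Repairing it costs about $\frac12\log N$ for every item that receives a new loading. The two costs balance when $N\asymp J\log J$.

Section 2 gives a motivating example, and Section 3 states the limit theorem. Section 4 describes the phases, and Section 5 treats tests of fixed length. Section 6 returns to the two empirical findings. All proofs are in the Appendix.

## 2 A Test with Two Subtests

Suppose that $m_1$ items measure one trait and $m_2<m_1$ items measure another, with correlation $\varrho\neq0$. Writing one row per subtest, three candidate loading structures are
$$W_a=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad W_b=\begin{pmatrix}1&0\\ \varrho&\sqrt{1-\varrho^2}\end{pmatrix},\quad W_c=\begin{pmatrix}\varrho&\sqrt{1-\varrho^2}\\1&0\end{pmatrix}.$$
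The first has the right zeros and the wrong distribution. The other two fit exactly and tell opposite stories about which skill requires which.

In the limit of Theorem 3.2, the posterior chooses $W_a$ when
$$N\log\frac1{1-\varrho^2}<m_2\log N,$$
and $W_b$ when the inequality is reversed. More respondents thus replace the correct pattern with a hierarchy. Its direction is decided by the number of items written for each subject.

## 3 Sparse Bayesian MIRT with Correlated Traits

Let $\psi_0$ and $\psi_1$ be Laplace densities with rates $\lambda_0>\lambda_1$. The prior of [1], truncated at $K$ columns, is
$$B_{jk}\mid\gamma_{jk}\sim\psi_{\gamma_{jk}},\quad \gamma_{jk}\mid c_k\sim\text{Bernoulli}(c_k),\quad c_k=\prod_{l\le k}v_l,\quad v_l\sim\text{Beta}(\alpha,1),\quad d_j\sim\psi_1 .$$
Write $\Gamma=(\gamma_{jk})$ and $D=(d_j)$.

A *mode* $(\hat B,\hat D)$ is a global maximizer of the marginal posterior density of $(B,D)$. When $\alpha\ge1$ we also allow the objective of [1], which maximizes over the $c_k$ with weight $c_K^{\alpha-1}$. In either case we set $\hat\gamma_{jk}=1\{\psi_1(\hat B_{jk})>\psi_0(\hat B_{jk})\}$.

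The data come from $S\ge2$ subtests of lengths $m_1,\dots,m_S$. Item $j$ belongs to subtest $s(j)$, and
$$Y_{ij}\mid\eta_i\sim\text{Bernoulli}\big(\Phi(\beta_j\eta_{i,s(j)}+d_{0j})\big),\qquad\eta_i\sim N(0,\Omega),\tag{2}$$
where $\Omega$ is a positive definite correlation matrix. In both (1) and (2), respondents are independent, and responses are independent given the latent vector. We assume $K\ge S$.

### 3.1 The Limiting Objective

A matrix $W\in\mathbb R^{S\times K}$ with rows $w_s$ defines the loadings $B_j=\beta_jw_{s(j)}$. We call $W$ a *root* if $WW'=\Omega$. Every root reproduces (2), so model (1) is correctly specified. Matrices that differ only in the order and signs of their columns, or by zero columns, are identified throughout.

Let $r_s(W)$ be the number of nonzero entries of $w_s$, and let $p_s$ be the limiting proportion of items in subtest $s$. Define
$$\bar r(W)=\sum_sp_sr_s(W),\qquad \kappa(W)=\mathrm{KL}\big(N(0,\Omega)\,\|\,N(0,WW')\big),$$
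$$F_\tau(W)=2\kappa(W)+\tau\,\bar r(W).$$
The function $F_\tau$ is lower semicontinuous with compact sublevel sets, so its set $\mathcal M_\tau$ of minimizers is nonempty.

**Definition 3.1.** The triple $(B,D,\Gamma)$ *$\epsilon$-matches* $W$ if all but at most $\epsilon J$ items satisfy, for every $k$,
$$\gamma_{jk}=1\{W_{s(j)k}\ne0\},\qquad|B_{jk}-\beta_jW_{s(j)k}|\le\epsilon,\qquad|d_j-d_{0j}|\le\epsilon .$$

For small $\epsilon$, every nonzero column of $W$ is then a factor that loads on nearly a whole subtest or more. Every other factor loads on at most $\epsilon J$ items. We count only the former as reported factors.

### 3.2 Posterior Asymptotics

We let $N\to\infty$ under three assumptions.

(A) $S$, $K$, $\Omega$ and $\lambda_1$ are fixed, and $m_s/J\to p_s>0$. For a constant $b$, all items satisfy $b^{-1}\le\beta_j\le b$ and $|d_{0j}|\le b$.

(B) $J\log N/N\to t\in(0,\infty)$.

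(C) $\lambda_0\ge N$ and $1/J\le\alpha\le b$.

Assumption (C) covers the choices of $\lambda_0$ and $\alpha$ in the theorems of [1]. A smaller $t$ means a larger sample for a given test.

**Theorem 3.2.** *Assume (A)–(C) and fix $\epsilon>0$.*

*A. The posterior satisfies*
$$\mathbb E_0\,\Pi\big\{(B,D,\Gamma)\text{ $\epsilon$-matches some }W\in\mathcal M_t\ \big|\ Y\big\}\longrightarrow1 .$$

*B. If also $2J\log\lambda_0/N\to\tau<\infty$, then with probability tending to one every mode $(\hat B,\hat D,\hat\Gamma)$ $\epsilon$-matches some $W\in\mathcal M_\tau$.*

The proof is in Appendix A. The limiting problem does not involve $\alpha$, $\lambda_1$ or the item parameters.

In the example of Section 2, the best matrix with $\bar r=1$ is $W_a$, and $F_t(W_a)=t-\log(1-\varrho^2)$. Any other matrix of rank two with $\bar r>1$ has $F_t\ge t(1+p_2)$. When $p_1>p_2$, equality holds only at $W_b$. This gives the stated threshold.

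## 4 The Phases

The results of this section are proved in Appendix B. A *sparsest root* is a root that minimizes $\bar r$.

**Proposition 4.1.**

*A. There are finitely many values of $\tau$ between which $\mathcal M_\tau$ is constant.*

*B. If $\tau>\log(1/\det\Omega)/\min_sp_s$, then $\mathcal M_\tau=\{I_S\}$.*

*C. For all sufficiently small $\tau>0$, $\mathcal M_\tau$ is the set of sparsest roots.*

*D. Fix $(\Omega,p,\tau)$ with $\tau>0$. After any sufficiently small perturbation of this triple, every minimizer is close to an original minimizer and has the same zeros.*

By part B, the orthogonal model recovers the subtests and the item parameters when the sample is small enough on this scale. Part C leads to an algebraic problem, in which the root may have more than $S$ columns.

### 4.1 The Longest Subtest Becomes the General Factor

Call $\Omega$ *generic* if its entries above the diagonal are algebraically independent over $\mathbb Q$. Almost every correlation matrix is generic.

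**Theorem 4.2.** *Let $\Omega$ be generic and $p_1>\dots>p_S$. For every $K\ge S$, the unique sparsest root is the lower triangular Cholesky factor $L$ of $\Omega$. It has no zeros on or below the diagonal.*

The first factor then loads on every item, yet it is exactly the trait of the longest subtest. The $k$-th factor is the standardized residual of the $k$-th trait on the traits of the longer subtests. Each of the $S!$ hierarchies can be obtained from the same population by changing the subtest lengths.

### 4.2 Bifactor Phases

Suppose that $\Omega_{ss'}=g_sg_{s'}$ for $s\ne s'$. The Schmid–Leiman root [8] is
$$W_g=\Big[\,g,\ \mathrm{diag}\big(\sqrt{1-g_s^2}\big)\Big].$$
It has one general factor and one specific factor per subtest. For $p_1\ge\dots\ge p_S$ and $0\le k\le S$, put
$$\nu_k=\sum_{s\le k}s\,p_s+(k+2)\sum_{s>k}p_s,$$
so that $\nu_0=2$.

**Theorem 4.3.** *Let $S\ge4$ and $K\ge S+1$.*

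*A. If $0<|g_s|<1$ for all $s$, the least value of $\bar r$ over roots is $\min_k\nu_k$. If $\nu_k>2$ for all $k\ge1$, as for equal lengths, then $W_g$ is the unique sparsest root. If some $\nu_k<2$, as for $p_1>1/2$, then in every sparsest root one subtest loads only on a general factor.*

*B. If $g_1=1$, $0<|g_s|<1$ for $s\ge2$, and $p_1>p_2$, then $W_g$ is the unique sparsest root. It has no specific factor for the longest subtest.*

The pattern in part B is the bifactor-$(S-1)$ model of [9].

### 4.3 The Number of Factors

**Theorem 4.4.** *No element of $\mathcal M_\tau$, $\tau>0$, has more than $S(S+1)/2$ nonzero columns. If $S=3\ell$, $p_s=1/S$ and $K\ge\ell^2+3\ell$, there is an $\Omega$ whose sparsest roots all have at least $\ell^2+\ell>S^2/9$ nonzero columns.*

The correlation matrices in Theorems 4.3 and 4.4 are special, but their consequences are stable. Choose a small $t$ by Proposition 4.1C, perturb by Proposition 4.1D, and apply Theorem 3.2. With Proposition 4.1B and Theorem 4.2, this gives the following.

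**Corollary 4.5.** *Assume (A)–(C), with $S$ and $K$ as in the corresponding theorem. Each of these posterior limits occurs on a nonempty open set of triples $(\Omega,p,t)$:*

1. *a bifactor structure with $S+1$ factors;*
2. *a bifactor structure with no specific factor for the longest subtest;*
3. *a structure with more than $S^2/9$ factors.*

*For almost every $(\Omega,p)$ in these sets, the posterior reports the true subtests when $t$ is large and the length-ordered hierarchy when $t$ is small.*

As the sample grows, the reported number of factors can therefore rise from $S$ to order $S^2$ and then return to $S$.

## 5 Extension to Tests of Fixed Length

Theorem 3.2 permits a vanishing fraction of exceptional items. In a test of fixed length, a few such items might save enough loadings to overturn Theorem 4.2, particularly when two subtests differ by a single item. The next result rules this out. Its proof is in Appendix C.

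**Theorem 5.1.** *Fix a test (2) with generic $\Omega$, nonzero $\beta_j$, and*
$$m_1>\dots>m_S\ge2(K-S)+3 .$$

*A. Among all parameters of (1) that reproduce (2), the unique one with the fewest nonzero loadings is $B_{jk}=\beta_jL_{s(j)k}$, $d_j=d_{0j}$.*

*B. Let $N\to\infty$ with $\alpha$ and $\lambda_1$ fixed, $\lambda_0\ge N$ and $\log\lambda_0=o(N)$. Then every mode converges in probability to this parameter.*

## 6 Discussion

Under correlated traits, the structure reported by a sparse orthogonal model depends on the design of the study as well as on the population. This bears on the two findings of [1].

Their examination has 32 mathematics items and 21 English items, and is fitted with $K=10$. These numbers satisfy the length condition of Theorem 5.1. If the data followed (2) with two traits, the reported hierarchy and its reverse would have the same likelihood. The reported one has 85 nonzero loadings and the reverse has 74, so the global mode would eventually prefer the reverse.

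In their survey, the subdomain without a specific factor is Leisure, which is one of the two longest. This is the pattern of Corollary 4.5(2), although subtests of four to six items are too short for the theorem to be more than suggestive.

These remarks are not a reanalysis of the data. Our results concern the posterior and its global mode under a sharp spike, whereas the algorithm of [1] is a local search. We have also kept $K$ fixed and excluded true cross-loadings. The untruncated prior and the range $N=o(J\log J)$ remain open.

The results suggest a practical check: before interpreting a general factor or a hierarchy, refit after shortening the longest subtest. They also support estimating the factor correlations, as proposed in [3].

# Supplementary Material

## A Posterior Asymptotics

Write $\vartheta=(B,D)\in\mathbb R^n$, where $n=J(K+1)$. Put $\vartheta_j=(B_j,d_j)$ and $\tilde\theta=(\theta,1)$. We use $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Constants $C,c>0$ may change from line to line, and $N$ is large. By (B), $J\log N=O(N)$ and $J\log\log N=o(N)$.

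Let $P_\vartheta$ and $P_0$ be the laws of one response vector under (1) and (2), and let $R(\vartheta)=\prod_iP_\vartheta(Y_i)/P_0(Y_i)$. For $u=(W,\mu)\in\mathbb R^{S\times K}\times\mathbb R^S$, define
$$\vartheta_j(u)=\big(\beta_jw_{s(j)},\ d_{0j}+\beta_j\mu_{s(j)}\big),\qquad \kappa(u)=\mathrm{KL}\big(N(0,\Omega)\,\|\,N(\mu,WW')\big),$$
$$\Delta(\vartheta,u)=\sum_j\min\{1,|\vartheta_j-\vartheta_j(u)|^2\},$$
$$\mathcal N(U)=\{|\vartheta|\le N^2:\ \Delta(\vartheta,u)\le\log^2N\text{ for some }u\in U\}.$$
For $\mathcal A\subset\mathbb R^n$, let $\mathcal A^+$ be its open $N^{-1/2}$-neighbourhood in the maximum norm. Moving $\vartheta$ by at most $N^{-1/2}$ replaces $\Delta$ by at most $2\Delta+2J/N$.

### A.1 Likelihood Bounds

The first lemma shows that a parameter which is not nearly singular with respect to $P_0$ is close to an affine change of the traits.

**Lemma A.1.** *For each $\delta\in(0,1)$ there is a $C_\delta$ with the following property. If $|\vartheta|\le2N^2$ and $\sum_y\min\{P_0(y),P_\vartheta(y)\}\ge\delta$, then $\Delta(\vartheta,u)\le C_\delta\log N$ for some $|u|\le C_\delta$.*

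*Proof.* Couple a draw $(\eta,y)$ from (2) with a draw $(\theta,y^*)$ from (1) so that $\Pr(y=y^*)\ge\delta$. Let $\pi_0(\eta)$ and $\pi_1(\theta)$ in $[0,1]^J$ be the vectors of success probabilities. Choose $H\geq1$ so that $|\eta|,|\theta|\le H$ with probability at least $1-\delta/4$.

Take a grid of mesh $N^{-4}$ in $[-H,H]^{S+K}$. To each grid point $(\bar\eta,\bar\theta)$ attach a unit vector $v$ parallel to $\pi_0(\bar\eta)-\pi_1(\bar\theta)$. There are $N^{O(1)}$ such vectors. By Hoeffding's inequality given the latent vector, with probability at least $1-\delta/4$ they all satisfy
$$|v'(y-\pi_0(\eta))|+|v'(y^*-\pi_1(\theta))|\le C\sqrt{\log N}.$$
Rounding to the grid changes $\pi_0$ and $\pi_1$ by $o(1)$ in Euclidean norm. Using the grid point nearest to $(\eta,\theta)$, we find that with probability at least $\delta/2$,
$$|\eta|,|\theta|\le H\quad\text{and}\quad\|\pi_0(\eta)-\pi_1(\theta)\|^2\le C\log N.\tag{3}$$

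Thus the compact set of $\theta$ for which (3) holds with some $\eta$ has Gaussian measure at least $\delta/2$. A slab of half-width $\delta/2$ has smaller measure. We can therefore choose $\theta^0,\dots,\theta^K$ in this set, each at distance at least $\delta/2$ from the affine hull of its predecessors. The matrix with rows $\tilde\theta^l$ has entries bounded by $H$ and absolute determinant at least $(\delta/2)^K$, so its inverse is bounded.

Let $\eta^l$ be a partner of $\theta^l$ in (3), and define $u$ by $W\theta^l+\mu=\eta^l$ for all $l$. Then $u$ is bounded. For $x_0$ in a bounded set and any $x$, we have $|\Phi(x)-\Phi(x_0)|\ge c\min\{1,|x-x_0|\}$. Hence (3) gives
$$\sum_j\min\big\{1,\,[(\vartheta_j-\vartheta_j(u))'\tilde\theta^l]^2\big\}\le C\log N .$$
Sum over $l$ and use the bounded inverse. ∎

The next lemma bounds a sum of maximized likelihoods, of the kind introduced in [10].

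**Lemma A.2.** *For $N>2n$, any $\mathcal A\subset\mathbb R^n$ and any set $\mathcal E$ of data matrices,*
$$\mathbb E_0\Big[1_{\mathcal E}\sup_{\mathcal A}R\Big]\le2^{nK}N^{n/2}\,\mathrm{vol}(\mathcal A^+)\sup_{\vartheta\in\mathcal A^+}P_\vartheta^N(\mathcal E)^{1-2n/N}.$$

*Proof.* Condition on $\Theta=(\theta_1,\dots,\theta_N)$ and put $h=(N+\sum_i\|\theta_i\|^2)^{-1/2}$. Recall that $(\log\Phi)''\ge-1$. On the cube of half-width $h$ about $\vartheta$, the conditional log-likelihood is therefore at least its tangent at $\vartheta$ minus $n/2$. Jensen's inequality on this cube gives, for $\vartheta\in\mathcal A$,
$$P_\vartheta(Y\mid\Theta)\le e^{n/2}(2h)^{-n}\int_{\mathcal A^+}P_\xi(Y\mid\Theta)\,d\xi\le N^{n/2}Z\int_{\mathcal A^+}P_\xi(Y\mid\Theta)\,d\xi,$$
where $Z=\exp\{\frac n{2N}\sum_i\|\theta_i\|^2\}$.

Integrate over $\Theta$, take the supremum over $\vartheta$, and sum over $Y\in\mathcal E$. The result is at most $N^{n/2}\int_{\mathcal A^+}\mathbb E_\xi[Z1_{\mathcal E}]\,d\xi$. Since $\mathbb EZ^{N/2n}=2^{NK/2}$, Hölder's inequality finishes the proof. ∎

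**Lemma A.3.** *For each $M$ there is a compact set $U_M$ such that, with probability tending to one, $R(\vartheta)\le e^{-MN}$ for all $|\vartheta|\le N^2$ outside $\mathcal N(U_M)$.*

*Proof.* We use a standard covering test [11]. Let $\mathcal F$ be the set of $|\vartheta|\le2N^2$ with $\sum_y\min\{P_0(y),P_\vartheta(y)\}<\delta$. It contains an $N^{-2}$-net of size at most $e^{C_1N}$, with $C_1$ independent of $\delta$. For a net point $\vartheta$, let $A_\vartheta=\{y:P_\vartheta(y)>P_0(y)\}$. Then $P_0(A_\vartheta)+P_\vartheta(A_\vartheta^c)<\delta$. Moving $\vartheta$ by $N^{-2}$ changes $P_\vartheta$ by at most $CJN^{-2}\le\delta$ in total variation.

Let $\mathcal E$ be the event that each $A_\vartheta$ contains fewer than half of the $Y_i$. Then
$$P_0^N(\mathcal E^c)\le e^{C_1N}(4\delta)^{N/2},\qquad\sup_{\mathcal F}P_\vartheta^N(\mathcal E)\le(8\delta)^{N/2}.$$
Put $U_M=\{|u|\le C_\delta\}$ and $\mathcal A=\{|\vartheta|\le N^2\}\setminus\mathcal N(U_M)$. Lemma A.1 gives $\mathcal A^+\subset\mathcal F$. For $\delta<1/8$, Lemma A.2 gives $\mathbb E_0[1_{\mathcal E}\sup_{\mathcal A}R]\le e^{C_2N}(8\delta)^{N/4}$, with $C_2$ independent of $\delta$. Take $\delta$ small and apply Markov's inequality. ∎

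We shall need a cover of $\mathcal N(U)^+$ for bounded $U$. Let $\epsilon_N=N^{-1/2}\log^2N$. If $\Delta(\vartheta,u)\le3\log^2N$, then at most $3N/\log^2N=o(J)$ items have $|\vartheta_j-\vartheta_j(u)|>\epsilon_N$. Round $u$ to an $N^{-1}$-net in $U$. This covers $\mathcal N(U)^+$ by $2^JN^{O(1)}=e^{o(N)}$ boxes of the form
$$|\vartheta_j-\vartheta_j(u)|\le2\epsilon_N\ \ (j\notin I),\qquad|\vartheta_j|\le2N^2\ \ (j\in I),\tag{4}$$
where $u\in U$ and $\#I\le3N/\log^2N$. In particular, $N^{n/2}\mathrm{vol}(\mathcal N(U)^+)\le e^{o(N)}$.

**Lemma A.4.** *For each $u_0$ and each real $a<\kappa(u_0)$, there is a neighbourhood $U$ of $u_0$ such that $\sup_{\mathcal N(U)}R\le e^{-aN}$ with probability tending to one.*

*Proof.* Let $f_s(x)=m_s^{-1}\sum_{s(j)=s}\Phi(\beta_jx+d_{0j})$. For one respondent with mean response $\bar y_s$ in subtest $s$, put $\hat\eta_s=f_s^{-1}(\bar y_s)$, or $0$ if $\bar y_s\in\{0,1\}$. The derivatives $f_s'$ are bounded below on compact sets, uniformly in $J$. Hence $\hat\eta-\eta\to0$ in probability under $P_0$.

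Under $P_\vartheta$, the conditional mean of $\bar y_s$ differs from $f_s(w_s'\theta+\mu_s)$ by at most $C|\tilde\theta|\{\Delta(\vartheta,u)/m_s\}^{1/2}$. Its conditional variance is at most $1/m_s$. So if $u_N\to(W,\mu)$ and $\Delta(\vartheta_N,u_N)=o(J)$, then $\hat\eta$ converges in law to $N(\mu,WW')$ under $P_{\vartheta_N}$.

The Donsker–Varadhan formula [12, Lemma 1.4.3] states that $\mathrm{KL}(P\|Q)$ is the supremum of $\int g\,dP-\log\int e^g\,dQ$ over bounded continuous $g$. Fix $a<a_1<\kappa(u_0)$. After adding a constant, we obtain such a $g$ with
$$\mathbb Eg(\eta)>a_1,\qquad\mathbb Ee^{g(W\theta+\mu)}<1\ \text{ at }(W,\mu)=u_0 .$$
The second inequality persists on a compact neighbourhood $U$ of $u_0$. By the preceding paragraph and compactness, $\mathbb E_\vartheta e^{g(\hat\eta)}\le1$ for all $\vartheta\in\mathcal N(U)^+$ once $N$ is large.

The event $\mathcal E=\{\sum_ig(\hat\eta_i)\ge a_1N\}$ therefore has $P_\vartheta^N(\mathcal E)\le e^{-a_1N}$ on $\mathcal N(U)^+$. Chebyshev's inequality gives $P_0^N(\mathcal E)\to1$. Lemma A.2 and the volume bound give $\mathbb E_0[1_{\mathcal E}\sup_{\mathcal N(U)}R]\le e^{-a_1N+o(N)}$. Apply Markov's inequality. ∎

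**Lemma A.5.** *Let $\kappa(W)<\infty$, and let $G_N$ be a probability measure on the cube $|\vartheta-\vartheta(W,0)|\le N^{-1/2}$. Then $Z_N=-N^{-1}\log\int R\,dG_N\to\kappa(W)$ in probability.*

*Proof.* Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Let $Q$ be the Gaussian law with density $(\phi_\Omega/\phi_{WW'})(W\theta)$ relative to $N(0,I_K)$. Under $Q$ we have $W\theta\sim N(0,\Omega)$, and $\mathrm{KL}(Q\|N(0,I_K))=\kappa(W)$. Thus $P_0$ arises from the parameter $\vartheta(W,0)$ with $\theta\sim Q$.

Each response is the sign of a $N(\vartheta_j'\tilde\theta,1)$ variable. On the cube, the chain rule and data processing give
$$\mathrm{KL}(P_0\|P_\vartheta)\le\kappa(W)+\tfrac12\sum_j\mathbb E_Q[(\vartheta_j-\vartheta_j(W,0))'\tilde\theta]^2\le\kappa(W)+CJ/N .$$
By Jensen's inequality, $\mathbb E_0Z_N\le\kappa(W)+o(1)$. Since $\mathbb E_0\int R\,dG_N=1$, the negative part satisfies $\mathbb E_0Z_N^-\le1/N$. Lemma A.4 gives $\Pr(Z_N<a)\to0$ for every $a<\kappa(W)$. The last two facts imply $\mathbb E_0(Z_N-\kappa(W))^-\to0$. The bound on the mean then implies $\mathbb E_0|Z_N-\kappa(W)|\to0$. ∎

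### A.2 Proof of Theorem 3.2

We identify a binary matrix with the set of its ones. Let $\Gamma(W)=\{(j,k):W_{s(j)k}\ne0\}$, so that $\#\Gamma(W)=J\bar r(W)+o(J)$. Restricting every $v_l$ to $[1/3,2/3]$ shows that each $\Gamma$ has prior probability at least $e^{-CJ}$.

**Part A.** Put $f(u)=\kappa(u)+\frac t2\bar r(W)$, with minimum $f^*$. The minimum is attained exactly when $\mu=0$ and $W\in\mathcal M_t$.

Take $W^*\in\mathcal M_t$. The event that $\Gamma=\Gamma(W^*)$ and $|\vartheta-\vartheta(W^*,0)|\le N^{-1/2}$ has prior probability at least $e^{-CJ}N^{-(J+\#\Gamma(W^*))/2}$. By Lemma A.5,
$$\int R\,d\Pi\ge\exp\{-N(f^*+t/2)-o_P(N)\}.\tag{5}$$
The set $|\vartheta|>N^2$ has prior mass at most $ne^{-\lambda_1N^2}$, and $\mathbb E_0R=1$, so its posterior mass vanishes. By Lemma A.3 with $M>f^*+t/2$, the posterior concentrates on $\mathcal N(U_M)$.

Fix $u_0=(W_0,\mu_0)\in U_M$ and write $\Gamma_0=\Gamma(W_0)$. Take a bounded neighbourhood $U$ on which the nonzero entries of $W_0$ stay away from zero. Condition on $\Gamma$, and consider a coordinate of an item $j\notin I$ in a box (4). Its interval has prior mass at most $C\epsilon_N$ if it is an intercept or belongs to $\Gamma$. The mass is at most $e^{-c\lambda_0}\le\epsilon_N^2$ if it belongs to $\Gamma_0\setminus\Gamma$. Since $\#\Gamma+2\#(\Gamma_0\setminus\Gamma)=\#\Gamma_0+\#(\Gamma\triangle\Gamma_0)$, we get, uniformly in $\Gamma$,
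$$\Pi(\mathcal N(U)\mid\Gamma)\le\exp\Big\{-\frac{Nt}2\Big(1+\bar r(W_0)+\frac{\#(\Gamma\triangle\Gamma_0)}J\Big)+o(N)\Big\}.\tag{6}$$

There are two cases, and in each we shrink $U$ so that Lemma A.4 applies.

- If $f(u_0)>f^*$, choose $a<\kappa(u_0)$ with $a+\frac t2\bar r(W_0)>f^*$. By (5) and (6), the posterior mass of $\mathcal N(U)$ vanishes.
- If $f(u_0)=f^*$, choose $a=\kappa(u_0)-t\epsilon/8$. Then the posterior mass of $\mathcal N(U)\cap\{\#(\Gamma\triangle\Gamma_0)>\epsilon J/2\}$ vanishes. For small $U$, (4) shows that the rest of $\mathcal N(U)$ $\epsilon$-matches $W_0\in\mathcal M_t$.

Finitely many such neighbourhoods cover $U_M$, which proves part A.

**Part B.** Under either definition, a mode maximizes $R(\vartheta)\pi(\vartheta)$ for a function $\pi$ with
$$e^{-CJ}\le\frac{\pi(\vartheta)}{\prod_{j,k}(\psi_0+\psi_1)(B_{jk})\prod_j\psi_1(d_j)}\le1 .$$
The factor $(\psi_0+\psi_1)(\hat B_{jk})$ is at most $\lambda_1e^{-\lambda_1|\hat B_{jk}|}$ on $\hat\Gamma$, and at most $\lambda_0e^{-\lambda_1|\hat B_{jk}|}$ elsewhere. Comparing $\hat\vartheta$ with $\vartheta(W,0)$, for any fixed $W$, gives
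$$\log R(\hat\vartheta)-\#\hat\Gamma\log\lambda_0-\lambda_1|\hat\vartheta|\ \ge\ \log R(\vartheta(W,0))-\#\Gamma(W)\log\lambda_0-CJ .\tag{7}$$

Now put $f(u)=\kappa(u)+\frac\tau2\bar r(W)$, with minimum $f^*$, and take $W\in\mathcal M_\tau$ in (7). By Lemma A.5, the right side is $-Nf^*+o_P(N)$. Also $\log R\le-\sum_i\log P_0(Y_i)$, a nonnegative variable with mean at most $NJ\log2=o(N^2)$. So $|\hat\vartheta|\le N^2$ with probability tending to one. Lemma A.3 with $M>f^*$ then places $\hat\vartheta$ in $\mathcal N(U_M)$.

Take $u_0$, $\Gamma_0$ and $U$ as in part A. The threshold that defines $\hat\Gamma$ tends to zero. Hence $\hat\vartheta\in\mathcal N(U)$ implies $\#(\Gamma_0\setminus\hat\Gamma)=o(J)$. By Lemma A.4, the left side of (7) is then at most
$$-N\Big\{a+\frac\tau2\Big(\bar r(W_0)+\frac{\#(\hat\Gamma\triangle\Gamma_0)}J\Big)\Big\}+o(N).$$
The same two cases, with $\tau$ in place of $t$, and a finite cover complete the proof. ∎

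## B The Limiting Objective

### B.1 Proof of Proposition 4.1

For a support pattern $P$, let $\kappa_P$ be the infimum of $\kappa$ over matrices supported in $P$. It is attained when finite. A minimizer of $F_\tau$ with support $P$ has $\kappa=\kappa_P$, and
$$\min F_\tau=\min_P\{2\kappa_P+\tau\bar r(P)\}.$$

**Part A.** This is a minimum of finitely many affine functions. Between its breakpoints the optimal pair $(\kappa,\bar r)$ is unique and constant, and that pair determines $\mathcal M_\tau$.

**Part B.** Finite $\kappa$ requires rank $S$. If every $r_s=1$, then $WW'$ is diagonal. The unique best such matrix is $I_S$, with $F_\tau=\log(1/\det\Omega)+\tau$. Otherwise $F_\tau\ge\tau(1+\min_sp_s)$.

**Part C.** The Cholesky factor gives $\min F_\tau\le\tau S$. If $\tau S$ is less than every positive $2\kappa_P$, each minimizer has $\kappa=0$ and is a root. On roots, $F_\tau=\tau\bar r$.

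**Part D.** Take triples converging to $(\Omega,p,\tau)$, with minimizers $W_i$. These are bounded, so along a subsequence they have a common support $P$ and converge to some $W$ supported in $P$. Compare $W_i$ with a fixed element of $\mathcal M_\tau$ and pass to the limit. This gives
$$F_\tau(W)\le2\kappa(W)+\tau\bar r(P)\le\min F_\tau.$$
Hence $W\in\mathcal M_\tau$, and its support is all of $P$. ∎

### B.2 Proof of Theorem 4.2

We use a standard counting principle. If $m$ algebraically independent numbers are polynomials with rational coefficients in $m'$ numbers, then $m'\ge m$. If $m'=m$, the latter numbers are algebraically independent too.

Suppose that the nonzero entries of $\Omega$ above the diagonal are algebraically independent. Choose a positive diagonal matrix $\Lambda$ whose diagonal entries are algebraically independent over them. The nonzero entries of $\Lambda\Omega\Lambda$ on and above the diagonal are then algebraically independent. Replacing $(\Omega,W)$ by $(\Lambda\Omega\Lambda,\Lambda W)$ preserves all zeros. We call this *rescaling*.

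Now let $\Omega$ be generic and let $W$ be a root. The leading $k\times k$ block of $WW'$ depends only on the first $k$ rows. After rescaling, counting gives
$$e_k:=r_1+\dots+r_k-k(k+1)/2\ge0 .\tag{8}$$
Applied to $L$, this shows that $L$ has no zeros on or below the diagonal. Summation by parts, with $p_{S+1}=0$, gives
$$\bar r(W)=\sum_ss\,p_s+\sum_k(p_k-p_{k+1})e_k.\tag{9}$$
Thus $L$ is a sparsest root, and every sparsest root has $r_s=s$ for all $s$.

Such a root equals $L$, by induction on the rows. Suppose its first $k$ rows agree with $L$. Their inner products with row $k+1$ force its first $k$ entries to be those of $L$, which are nonzero. That row has exactly one further nonzero entry, and the norm of the row determines it up to sign. ∎

### B.3 Proof of Theorem 4.3

**Part A.** Consider the class of matrices $\Sigma=gg'+\Psi$, where $g$ has no zeros and $\Psi$ is positive diagonal. The Schur complement of $\Sigma_{ss}$ is $(\Psi_{ss}/\Sigma_{ss})g_{-s}g_{-s}'+\Psi_{-s}$, which is again in the class.

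If row $s$ of a root of $\Sigma$ has a single nonzero entry, the corresponding column is proportional to column $s$ of $\Sigma$ and has no zeros. Deleting this row and column leaves a root of the Schur complement. Repeat until no row has a single nonzero entry, and let $k$ be the number of steps. In the original root, the deleted rows have $1,\dots,k$ nonzero entries and the others have at least $k+2$. By rearrangement, $\bar r\ge\nu_k$.

The value $\nu_k$ is attained by $k$ Cholesky steps followed by a Schmid–Leiman root of the remainder, using at most $S+1$ columns. If $\min_k\nu_k<2$, a sparsest root has a row with one nonzero entry, whose column is a general factor. The two examples follow from $\nu_1=3-2p_1$ and, for equal lengths, $\nu_k-2=k(2S-3-k)/(2S)$.

Now suppose $\nu_k>2$ for all $k\ge1$. Every row of a sparsest root has exactly two nonzero entries. The row supports intersect pairwise, and by rank they cover at least $S\ge4$ columns. They therefore share one column $h$.

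The remaining $S$ entries occupy at least $S-1$ columns, so at most one pair of rows $\{s,s'\}$ shares a second column. All other pairs satisfy $h_ah_b=g_ag_b$. Taking two further rows $a,b$ gives
$$h_sh_{s'}=\frac{(h_sh_a)(h_{s'}h_b)}{h_ah_b}=g_sg_{s'}.$$
A second shared column would thus contribute zero to $\Omega_{ss'}$, which is impossible. Hence $h=\pm g$ and the root is $W_g$.

**Part B.** Two rows with one nonzero entry each would be orthogonal or parallel, and $\Omega$ permits neither. So $\bar r\ge2-p_1$, with equality only if $r=(1,2,\dots,2)$. The column used by row 1 is then $\pm g$. What remains is a root of a diagonal matrix with one nonzero entry per row. The root is therefore $W_g$. ∎

### B.4 Proof of Theorem 4.4

If $W$ has more than $S(S+1)/2$ nonzero columns $h_k$, there is a relation $\sum_ka_kh_kh_k'=0$ with $\max_ka_k=1$. Replacing $h_k$ by $\sqrt{1-a_k}\,h_k$ preserves $WW'$ and reduces $\bar r$. This proves the upper bound.

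For the example, split the traits into three groups, each indexed by $\mathbb Z_\ell$. Set the correlations within each group to zero. Choose the $3\ell^2$ other correlations algebraically independent in $[\delta,2\delta]$, where $0<\delta<1/(4\ell)$.

The $\ell^2$ triples $(x,y,x+y)$ cover each pair from different groups exactly once. For a triple $\{s,s',s''\}$, form a column with entry $(\Omega_{ss'}\Omega_{ss''}/\Omega_{s's''})^{1/2}$ in row $s$, and symmetrically in the other two rows. These columns reproduce every off-diagonal entry and contribute at most $4\ell\delta<1$ to each diagonal entry. Complete the diagonal with $S$ columns having one entry each. This shows that $\Omega$ is positive definite and has a root with $3\ell^2+3\ell$ nonzero entries.

After rescaling, $\Omega$ has exactly that many algebraically independent entries. By counting, every sparsest root has $3\ell^2+3\ell$ nonzero entries, and these are algebraically independent after rescaling. Two rows in the same group are orthogonal, so a shared column would give a nontrivial polynomial relation. Each column thus has at most three nonzero entries, and at least $\ell^2+\ell$ columns are nonzero. ∎

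## C Proof of Theorem 5.1

Put $q=K-S$, $T=\sum_ss\,m_s$, and
$$x_j=\frac{\sqrt{1+\beta_j^2}}{\beta_j}\cdot\frac{B_j}{\sqrt{1+\|B_j\|^2}} .$$
The univariate and bivariate response probabilities determine the thresholds $d_j/\sqrt{1+\|B_j\|^2}$ and the tetrachoric correlations (see [1, Proposition 3.1]). They do so continuously near $P_0$. In particular, $P_\vartheta=P_0$ implies
$$x_i'x_j=\Omega_{s(i)s(j)}\qquad(i\ne j).\tag{10}$$

**Part A.** We show that every solution of (10) in $\mathbb R^K$ has at least $T$ nonzero entries, with equality only when each $x_j$ is row $s(j)$ of $L$. The $x_j$ and the thresholds then determine $(B,D)$.

*Step 1: all but $q$ items follow a root.* Suppose that $q+1$ items $j$ have $\|x_j\|\ne1$. Since $m_s\ge q+3$, we can choose two other items $i_s$ and $l_s$ in each subtest. Consider the two lists
$$\big((x_{i_s})_s,\ (x_j-x_{i_{s(j)}})_j\big)\quad\text{and}\quad\big((x_{l_s})_s,\ (x_j-x_{l_{s(j)}})_j\big).$$
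By (10), their matrix of inner products is block diagonal, with blocks $\Omega$ and $\mathrm{diag}(\|x_j\|^2-1)$. It has rank $K+1$, which is impossible.

So all but at most $q$ of the $x_j$ are unit vectors. Those in subtest $s$ have pairwise inner product one, and hence equal a common vector $w_s$. These vectors form a root $W$, and $Wx_j=Ww_{s(j)}$ for every item.

*Step 2: an exceptional item saves little.* Let $e=e_S$ be as in (8). We claim that any solution of $Wx=Ww_s$ has at least $r_s-2e$ nonzero entries. Rescale as in Appendix B.2, multiplying $x$ by $\Lambda_{ss}$. Let $V$ be $W$ without row $s$.

Every entry of $\Omega$ except $\Omega_{ss}$ is a polynomial in $V$ and $x$. By counting, $x$ has at least $r_s-e-1$ nonzero entries. This proves the claim when $e\ge1$.

Let $e=0$, so that the nonzero entries of $W$ are algebraically independent. Let $A$ and $A'$ be the supports of $w_s$ and $x$, and let $w$ be the restriction of $w_s$ to $A$. Suppose that $\#A'<\#A$.

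The matrix $\Omega$ is a polynomial in $V$, $V_Aw$ and $\|w\|^2$. Comparing transcendence degrees gives $\operatorname{rank}V_A\ge\#A-1$. Moreover $V_Aw=Vx$ lies in the column space of $V_{A'}$, and the entries of $w$ are algebraically independent over $\mathbb Q(V)$. Hence every column of $V_A$ lies in that space. It follows that
$$\operatorname{rank}V_A=\operatorname{rank}V_{A'}=\#A'=\#A-1.$$

Consequently $x_{A'}=MV_Aw$, where $M$ is a left inverse of $V_{A'}$ with entries in $\mathbb Q(V)$. The remaining equation $w_s'x=\|w\|^2$ is a polynomial relation for $w$ over $\mathbb Q(V)$, so it holds identically in $w$. At a nonzero real vector $z\in\ker V_A$ it reads $0=\|z\|^2$. This contradiction proves the claim.

*Step 3: the count.* By Steps 1 and 2 and summation by parts as in (9), the number of nonzero entries is at least
$$\sum_sm_sr_s-2eq=T+\sum_{k<S}(m_k-m_{k+1})e_k+(m_S-2q)e\ \ge\ T .$$
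Equality requires $e_k=0$ for all $k$, so $W=L$ by Appendix B.2. The equations $Wx_j=Ww_{s(j)}$ then fix the first $S$ entries of every $x_j$. These already contain $T$ nonzero entries, so all others vanish.

**Part B.** Let $\hat P$ be the empirical law of the response vectors. With $J$ fixed, inequality (7) for $W=L$ gives
$$N\,\mathrm{KL}(\hat P\|P_{\hat\vartheta})+(\#\hat\Gamma-T)\log\lambda_0\le N\,\mathrm{KL}(\hat P\|P_0)+C=O_P(1).$$
Since $\log\lambda_0\to\infty$, we have $\#\hat\Gamma\le T$ with probability tending to one. Since $\log\lambda_0=o(N)$, we have $P_{\hat\vartheta}\to P_0$ in probability.

The vectors $\hat x_j$ are bounded, and their entries outside $\hat\Gamma$ tend to zero. Every limit point therefore solves (10) with at most $T$ nonzero entries. By part A and compactness, $\hat x_j$ converges in probability to row $s(j)$ of $L$, up to a common signed permutation of the columns. The thresholds converge as well, and so $(\hat B,\hat D)$ converges to the stated parameter. ∎
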